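# Poincaré Embeddings of Trees: A Benign Landscape in Dimension Five and Global Convergence of Riemannian Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a global optimality guarantee for the nonconvex problem of learning a Poincaré embedding of the transitive closure of a tree. We consider the loss of Nickel and Kiela with an arbitrarily small confining penalty. In every dimension $d\ge5$, whatever the size of the tree, a local minimizer that ranks the root correctly with a sufficient margin ranks all ancestors correctly and has nearly zero loss. If the pairs involving the root are given a larger weight, the margin condition can be guaranteed from arbitrary distinct initial directions. Full-gradient RAMSGrad, with a constant learning rate, any constant momentum in $(0,1)$, and finitely many arbitrarily small perturbations, then converges almost surely to a perfect reconstruction. For trees of bounded depth, a second-order method needs only polynomially many steps. The landscape theorem fails in dimension two, and it fails in every dimension if nothing is assumed about the root.

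## 1 Introduction

Nickel and Kiela [1] showed experimentally that a large taxonomy can be represented in a five-dimensional Poincaré ball by minimizing a ranking loss. This task became a standard application of Riemannian adaptive optimization. Bécigneul and Ganea [2] introduced Riemannian AMSGrad (RAMSGrad) and bounded its regret. Sakai and Iiduka [3] asked for a method that solves the optimization problem itself with a constant learning rate. They analyzed a modified RAMSGrad and reported that it reliably embeds the WordNet mammals hierarchy in dimension five.

The analyses in [2, 3] assume geodesic convexity, which the embedding loss does not have. They therefore leave open whether local optimization can solve the problem on which these algorithms were tested. Good hyperbolic embeddings of trees exist and can be built combinatorially [4, 5]. However, a gradient method must untangle arbitrarily many interacting points in a space of fixed dimension, and it could be trapped on the way.

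We show that five dimensions suffice to remove such traps. Our main result (Theorem 3.1) says that, under a condition involving only the root, every second-order stationary point of the slightly penalized loss is nearly globally optimal and reconstructs the tree perfectly. The required dimension depends on neither the size, the degrees, nor the depth of the tree. We deduce the convergence of RAMSGrad with a constant learning rate (Theorem 3.2) and a finite iteration bound for a second-order method (Theorem 3.3). Neither result needs an initial point close to a solution.

Section 2 sets up the problem. Section 3 states the results and compares them with earlier work, and Section 4 concludes. The proofs are in the appendices.

## 2 Mathematical Preliminaries

### 2.1 Definitions, assumptions, and main problem

Let $\langle x,y\rangle=x_0y_0-\sum_{i=1}^dx_iy_i$. We work in the hyperboloid
$$\mathbb H^d=\{x\in\mathbb R^{d+1}:\langle x,x\rangle=1,\ x_0>0\},$$
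which is isometric to the $d$-dimensional Poincaré ball. Its distance satisfies $\cosh\rho(x,y)=\langle x,y\rangle$, and its origin is $o=(1,0,\dots,0)$. The Riemannian inner product $(\cdot,\cdot)$ is the restriction of $-\langle\cdot,\cdot\rangle$ to a tangent space, and $\|\cdot\|$ is its norm.

**Assumption 2.1.** The hierarchy is a finite tree of depth $h\ge1$ whose root $r$ has at least two children.

Let $V$ be the set of the $N$ non-root nodes. For $u\in V$, we write

- $A(u)$ for the set of strict ancestors of $u$, including $r$;
- $\mathcal N(u)=V\setminus(A(u)\cup\{u\})$ for its negative examples;
- $T_u$ for the set consisting of $u$ and its descendants.

The transitive closure is $\mathcal D=\{(u,v):u\in V,\ v\in A(u)\}$.

All of our objectives are invariant under isometries, so we fix $x^r=o$. An embedding is then a point $x=(x^u)_{u\in V}$ of $M=(\mathbb H^d)^N$. Put
$$\rho_{uy}=\rho(x^u,x^y),\qquad \rho_u=\rho_{ur},\qquad Z_u=\sum_{w\in\mathcal N(u)}e^{-\rho_{uw}},\qquad t_{uv}=e^{\rho_{uv}}Z_u .$$
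The loss of [1] and [3, Section 4.1], written as a negative log-likelihood with no node counted as its own negative example, is
$$\mathcal L(x)=-\sum_{(u,v)\in\mathcal D}\log\frac{e^{-\rho_{uv}}}{e^{-\rho_{uv}}+Z_u}=\sum_{(u,v)\in\mathcal D}\log(1+t_{uv})>0 .$$

We call $x$ a *perfect reconstruction* if $\rho_{uv}<\rho_{uw}$ for all $(u,v)\in\mathcal D$ and $w\in\mathcal N(u)$. Such an embedding has mean average precision one. Every $x$ with $\mathcal L(x)<\log2$ is a perfect reconstruction.

**Problem 2.1.** Given $\varepsilon\in(0,1/2]$, find $x\in M$ with $\mathcal L(x)\le\varepsilon$.

**Definition 2.1.** Let $\eta\ge0$. A point $x$ is *$\eta$-stationary* for $f$ if $f$ is smooth near $x$, $\|\operatorname{grad}f(x)\|\le\eta$, and $\operatorname{Hess}f(x)\succeq-\eta I$. For $\eta=0$ we say *second-order stationary*.

### 2.2 Background and motivation

The loss can approach zero only at infinity, so some confinement is needed. In [3] this is a projection onto a ball. We use a small penalty instead, and we also allow a weight on the pairs that contain the root.

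Let $\gamma\ge0$ and $\omega\ge1$. Set $\omega_r=\omega$ and $\omega_v=1$ for $v\ne r$, and define
$$f(x)=\sum_{(u,v)\in\mathcal D}\omega_v\,\phi(t_{uv})+\gamma\sum_{u\in V}\phi(P_u),\qquad P_u=\sum_{v\in A(u)}\omega_ve^{\rho_{uv}}.\tag{1}$$
Unless stated otherwise, $\phi(t)=\log(1+t)$. Thus $f=\mathcal L$ when $\omega=1$ and $\gamma=0$, and the penalty on $u$ is a soft maximum of its distances to its ancestors. Theorem 3.3 uses the majorant $\phi(t)=t$. Throughout,
$$K:=2\cdot26^h .$$

Here is why dimension five appears. Near the ideal boundary, the repulsion $e^{-\rho}$ behaves like the kernel $|y-y'|^{-2}$ on $\mathbb R^{d-1}$, which is superharmonic exactly when $d-1\ge4$. As in Earnshaw's theorem, repulsion alone then cannot hold a subtree in place. A subtree is also attracted by the nodes above it, but these are the same for all of its members and act essentially as one point, their centroid. The proof moves each subtree rigidly about this centroid.

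## 3 Landscape and Riemannian Adaptive Optimization

### 3.1 The landscape theorem

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $d\ge5$. Let $\varepsilon\in[0,1/2]$ and $\gamma=\varepsilon/(KN)$. Let $x$ be a local minimizer or a second-order stationary point of $f$, and suppose that one of the following holds:*

*(i) $\omega=1$, and $\rho_{uw}\ge\rho_{ur}+\log(4K^2h^2N^3)$ for all $u\in V$ and $w\in\mathcal N(u)$;*

*(ii) $f(x)\le B$ and $\omega\ge2K^2B^3$ for some $B\ge1$.*

*Then $\mathcal L(x)\le\varepsilon$. In particular, $x$ is a perfect reconstruction.*

*Proof.* See Appendix B. ∎

The margin in (i) is $O(h+\log N)$. It holds whenever the nodes lie in distinct directions on a large enough sphere about the root, however badly those directions match the tree. Taking $\varepsilon=0$ shows that every critical point of the unmodified loss $\mathcal L$ in region (i) is a strict saddle. Condition (ii) describes a sublevel set, so descent methods preserve it.

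### 3.2 Proposed algorithms and their convergence analysis

Choose any distinct unit vectors $\theta_u\in T_o\mathbb H^d$ for $u\in V$, and put
$$\vartheta=\min_{u\ne w}\frac{\|\theta_u-\theta_w\|^2}{4},\qquad B=\frac{4hN^2}{\vartheta},\qquad\omega=2K^2B^3,\qquad x_1^u=\exp_o\big((\log\omega)\theta_u\big).\tag{2}$$
For example, equally spaced directions on a great circle, assigned in any order, give $\vartheta\ge4/N^2$. Let $L=c_*B$, where $c_*\ge64$ is the absolute constant of Lemma A.6.

**Algorithm 1 (RAMSGrad for Problem 2.1).** Let $\alpha,\hat\nu_0>0$, $\beta_1\in(0,1)$ and $\beta_2\in[0,1)$. Start from $x_1$ with $\tau_0=0$, $\nu_0^u=0$ and $\hat\nu_0^u=\hat\nu_0$. For $n=1,2,\dots$:

1. Compute $g_n=\operatorname{grad}f(x_n)$ and $m_n=\beta_1\tau_{n-1}+(1-\beta_1)g_n$.
2. For each $u$, set $\nu_n^u=\beta_2\nu_{n-1}^u+(1-\beta_2)\|g_n^u\|^2$, $\hat\nu_n^u=\max\{\hat\nu_{n-1}^u,\nu_n^u\}$ and $\alpha_n^u=\alpha/\sqrt{\hat\nu_n^u}$.
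3. For each $u$, set $x_{n+1}^u=\exp_{x_n^u}(-\alpha_n^um_n^u)$, and let $\tau_n^u$ be the parallel transport of $m_n^u$ to $x_{n+1}^u$.
4. If $n=1$ or $\hat\nu_n\ne\hat\nu_{n-1}$, perturb $(x_{n+1},\tau_n)$ at random.

The perturbation may be arbitrarily small. We require only that its conditional law have a density on $TM$ and that it increase
$$W_{n+1}:=f(x_{n+1})+\Big(\frac14+\frac{\beta_1}{2(1-\beta_1)}\Big)\sum_u\alpha_n^u\|\tau_n^u\|^2$$
by at most $2^{-n}$.

**Theorem 3.2 (Constant learning rate).** *Suppose that Assumption 2.1 holds and $d\ge5$. Let $\varepsilon\in(0,1/2]$ and $\gamma=\varepsilon/(KN)$, use (2), and let $\alpha\le\sqrt{\hat\nu_0}/L$. Then Algorithm 1 makes finitely many perturbations, and $(x_n)$ converges to a point $x_*$. Almost surely, $\mathcal L(x_*)\le\varepsilon$ and $x_n$ is a perfect reconstruction for all large $n$.*

*Proof.* See Appendix C. ∎

To bound the number of iterations, we use negative curvature explicitly and decrease the penalty in stages.

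**Algorithm 2.** Let $\phi(t)=t$. Start from $x=x_1$ and $\gamma=\omega^{-2}$. While $f(x)>\varepsilon$, put $\eta=\gamma^2/(11hNB)$ and perform the first applicable step:

1. If $\|\operatorname{grad}f(x)\|>\eta$, set $x\leftarrow\exp_x(-\operatorname{grad}f(x)/L)$.
2. If $\operatorname{Hess}f(x)$ has a unit eigenvector $\zeta$ with eigenvalue below $-\eta$, choose its sign so that $(\operatorname{grad}f(x),\zeta)\le0$, and set $x\leftarrow\exp_x(\eta\zeta/L)$.
3. Set $\gamma\leftarrow\gamma/2$.

**Theorem 3.3 (Iteration bound).** *Suppose that Assumption 2.1 holds and $d\ge5$, and use (2). Then Algorithm 2 solves Problem 2.1 within $(B/\varepsilon)^{O(K)}$ iterations. For fixed depth, this is polynomial in $N$, $1/\vartheta$ and $1/\varepsilon$.*

*Proof.* See Appendix C. ∎

The hypotheses on the root and on the dimension cannot simply be dropped.

**Proposition 3.1.**

*(a) Let $d\ge2$, $\omega=1$ and $\gamma\in(0,1]$. For the star with three leaves, $f$ has a local minimizer with $\mathcal L\ge2\log2$.*

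*(b) Let $d=2$, and take the parameters of Theorem 3.2. For the complete binary tree of depth two and suitable directions $\theta_u$, the connected component of $\{f\le B\}$ containing $x_1$ has no perfect reconstruction. It contains a local minimizer with $\mathcal L\ge\log2$.*

*Proof.* See Appendix D. ∎

### 3.3 Comparison with the existing results

For geodesically convex losses and constant parameters, [3] states a bound $O(1/n)+C_1\alpha+C_2\beta_1$ on the average objective gap. Theorem 3.2 concerns the nonconvex embedding loss and the iterates themselves, and its accuracy does not deteriorate with $\alpha$ or $\beta_1$. Algorithm 1 differs from the method of [3] in using full gradients, step 4, and no projection. It also introduces the stabilizing constant once rather than at each iteration, so its effective learning rates stay bounded away from zero.

The constructions of Sarkar [4] and Sala et al. [5] do not optimize the ranking loss. The guarantee of Chami et al. [6] for hyperbolic clustering assumes that a nonconvex problem has been solved globally. Among recent studies of training dynamics, Papamichalis [7] gives conditions under which one node moving against fixed anchors stays bounded, and Li et al. [8] analyze a multiclass gradient flow in which each point follows its own loss. We know of no earlier global landscape theorem for the coupled Poincaré embedding loss.

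For Euclidean distance fitting, Criscitiello et al. [9] prove benign landscapes in dimensions that grow with the number of points. Such growth is unavoidable for our ranking task in $\mathbb R^d$. In a perfect reconstruction of a star, the leaves subtend pairwise angles above $\pi/3$ at the root, so $N\le3^d$.

Several of our tools have precedents. Panigrahy et al. [10] used Earnshaw's theorem to exclude local minima in learning. Summing second variations over a geometric family of vector fields goes back to Lawson and Simons [11], and a similar averaging appears in synchronization [12]. The Lorentzian centroid is used in [13]. The passage from a landscape theorem to convergence follows [14, 15, 16]. The new steps are Lemmas A.3–A.5, which carry the condition on the root down the tree.

## 4 Conclusion

In dimension five and above, the penalized Poincaré embedding loss of a tree has no bad local minimizer once the root is ranked correctly with a margin. A weight on the root pairs maintains this condition, and RAMSGrad with a constant learning rate then finds a perfect reconstruction from arbitrary distinct initial directions.

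Dimensions three and four remain open. Our theorems also do not cover sampled gradients, initialization near the origin, or hierarchies with multiple inheritance. The constant $K$ is exponential in the depth, so Theorem 3.3 is a complexity statement and not a practical running time.

## Appendix A: Lemmas

In this appendix, $\phi$ is either $\log(1+t)$ or $t$. Define the *attractions* and *repulsions*
$$a_{uv}=\omega_ve^{\rho_{uv}}\big(\phi'(t_{uv})Z_u+\gamma\phi'(P_u)\big),\qquad b_{uw}=e^{-\rho_{uw}}\sum_{v\in A(u)}\omega_v\phi'(t_{uv})e^{\rho_{uv}}$$
for $v\in A(u)$ and $w\in\mathcal N(u)$. Set them to zero for all other pairs. Wherever the points are distinct,
$$\mathrm df=\sum a_{uv}\,\mathrm d\rho_{uv}-\sum b_{uw}\,\mathrm d\rho_{uw}.$$
Put
$$\mathrm{Att}(y)=\sum_ua_{uy},\quad\mathrm{Rep}(y)=\sum_ub_{uy},\quad F=\sum_{u,v}a_{uv},\quad\mu_u=\gamma P_u\phi'(P_u),\quad\mu=\sum_u\mu_u .$$
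The definitions and the inequality $t\phi'(t)\le\phi(t)$ give
$$\sum_va_{uv}=\sum_wb_{uw}+\mu_u,\qquad F=\mu+\sum_{u\in V}\mathrm{Rep}(u),\qquad F\le f.\tag{3}$$

Call $(u,v)\in\mathcal D$ *unsaturated* if $\phi'(t_{uv})\ge1/2$. This always holds for $\phi(t)=t$, and it means $t_{uv}\le1$ for the logarithm. With $Y_u=Z_u+\gamma\phi'(P_u)$, we have
$$a_{uv}\le\omega_ve^{\rho_{uv}}Y_u\ \text{ always},\qquad\omega_ve^{\rho_{uv}}Y_u\le2a_{uv}\ \text{ if }(u,v)\text{ is unsaturated}.\tag{4}$$
We use the root condition in the form
$$t_{ur}\le\delta\le10^{-3}\qquad\text{for all }u\in V.\tag{R}$$

**Lemma A.1.** *Under (R), $\sum_{v\in(A(u)\cup\{u\})\setminus\{r\}}e^{-\rho_v}\le\delta$ for each $u\in V$, and $e^{-\rho_{uy}}\le\delta$ for any two distinct nodes. In particular, $f$ is real analytic near $x$.*

*Proof.* Choose $y$ in a different branch of the root from $u$. Every $v$ in the sum belongs to $\mathcal N(y)$, and $e^{-\rho_v}\le e^{\rho_y-\rho_{yv}}$ by the triangle inequality. The sum is therefore at most $t_{yr}$. This also proves the second claim for pairs containing $r$. Of two distinct nodes of $V$, at least one is a negative example of the other. If $y\in\mathcal N(u)$, then $e^{-\rho_{uy}}\le t_{ur}$. ∎

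We next define the test motions. Fix $\xi\in\mathbb H^d$ and an orthonormal basis of $T_\xi\mathbb H^d$. In the resulting coordinates, write $x^u=(c_u,\bar x^u)$, where $c_u=\langle x^u,\xi\rangle$ and $|\bar x^u|^2=c_u^2-1$.

Given $U\subset V$, the $i$th motion replaces $(c_u,\bar x^u_i)$ by
$$(c_u\cosh s+\bar x^u_i\sinh s,\ \ c_u\sinh s+\bar x^u_i\cosh s)\qquad(u\in U)$$
and leaves all other coordinates and points fixed. It preserves the distances within $U$ and within its complement. For a function $\psi$ on $M$, let $D\psi\in\mathbb R^d$ be the vector of its first derivatives at $s=0$ along the $d$ motions. Let $\Delta\psi$ be the sum of the corresponding second derivatives.

**Lemma A.2.** *Let $u\in U$, $y\notin U$ and $\rho=\rho_{uy}\ge1$. Put $C=\cosh\rho$, $S=\sinh\rho$ and $\Lambda=c_uc_y/S$. Then $1/2\le\Lambda\le3c_u^2$, and:*

*(a) $DC=c_y\bar x^u-c_u\bar x^y$, $\ |D\rho|\le\min\{c_u,c_y\}$, $\ |D\rho|^2\le2\Lambda$, and $|\bar x^u\cdot D\rho|\le c_u$.*

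*(b) $e^{-\rho}\Delta e^{\rho}\le(d+1)\Lambda$.*

*(c) $e^{\rho}\Delta e^{-\rho}\le-1-(d-5)\Lambda-c_y^2/S^2$.*

*Moreover, at an $\eta$-stationary point,*
$$\Delta f\ge-2d\eta\sum_{u\in U}c_u^2.\tag{5}$$

*Proof.* We have $C=c_uc_y-\bar x^u\cdot\bar x^y\le2c_uc_y$, so $\Lambda\ge1/2$. Differentiating gives the formula for $DC$, together with
$$\Delta C=C+(d-1)c_uc_y,\qquad\bar x^u\cdot DC=c_uC-c_y,$$
$$|DC|^2=2c_uc_yC-c_u^2-c_y^2=c_u^2S^2-(c_uC-c_y)^2 .$$
The last line and its symmetry in $u,y$ give $|DC|\le S\min\{c_u,c_y\}$ and $|c_uC-c_y|\le c_uS$. It also gives $|DC|^2\le2c_uc_y(C-1)\le2c_uc_yS$. Since $D\rho=DC/S$, part (a) follows. Furthermore, $c_y\le c_ue^\rho\le3c_uS$, so $\Lambda\le3c_u^2$.

As a function of $C$, $e^\rho$ is concave with derivative $e^\rho/S$. This and $\Delta C\le(d+1)c_uc_y$ prove (b).

The first two derivatives of $e^{-\rho}$ with respect to $C$ are $-e^{-\rho}/S$ and $S^{-3}$. Using $2Ce^\rho-4S^2=3-e^{-2\rho}$, we obtain
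$$e^\rho\Delta e^{-\rho}=-\frac CS-(d-5)\Lambda+\frac{(3-e^{-2\rho})c_uc_y-e^\rho(c_u^2+c_y^2)}{S^3}.$$
Since $C\ge3/2$, we have $3c_uc_y\le C(c_u^2+c_y^2)$. The last numerator is thus at most $-S(c_u^2+c_y^2)$, which proves (c).

Along the $i$th motion, a point $x^u$ with $u\in U$ has squared speed $k=c_u^2-(\bar x_i^u)^2\le c_u^2$. Its covariant acceleration has norm $\sqrt{k^2-k}\le c_u^2$. The Hessian term and the gradient term in the second derivative of $f$ are therefore each at least $-\eta\sum_{u\in U}c_u^2$. Summing over $i$ gives (5). ∎

Applying the chain rule to (1) and discarding the terms $\gamma\phi''(P_u)|DP_u|^2\le0$, we get
$$\Delta f\le\sum a_{uv}e^{-\rho_{uv}}\Delta e^{\rho_{uv}}+\sum b_{uw}e^{\rho_{uw}}\Delta e^{-\rho_{uw}}+\sum_{(u,v)\in\mathcal D}\omega_v\chi_{uv}.\tag{6}$$
Here, with $t=t_{uv}$,
$$\chi_{uv}=2t\phi'(t)\,D\rho_{uv}\cdot D\log Z_u+t^2\phi''(t)\,|D\rho_{uv}+D\log Z_u|^2 .$$
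Note that $\chi_{uv}\le0$ whenever $D\rho_{uv}=0$ or $DZ_u=0$.

**Lemma A.3 (Moving one node).** *Let $d\ge5$. At an $\eta$-stationary point satisfying (R),*
$$\sum_{u\in V}\big(\mathrm{Rep}(u)-\mathrm{Att}(u)\big)_+\le\mu+12\sqrt\delta\,F+N\eta/\sqrt\delta .$$

*Proof.* Take $\xi=o$, so that $c_u=\cosh\rho_u$. For $u\in V$ and $y\ne u$, put
$$\tilde a_{uy}=a_{uy}+a_{yu},\qquad\tilde b_{uy}=b_{uy}+b_{yu},\qquad q_{uy}=\frac{c_y}{c_u\sinh\rho_{uy}}.$$
Lemmas A.1 and A.2 give $q_{uy}\le3$ and $q_{uy}\le5e^{\rho_y-\rho_u-\rho_{uy}}$.

*Step 1: the first-order condition.* The tangent vector $x^u-o/c_u$ at $x^u$ has norm at most one. The derivative of $\rho_{uy}$ along it is $\coth\rho_{uy}-q_{uy}$, which lies in $[1-q_{uy},1]$. Hence
$$\sum_y\tilde b_{uy}(1-q_{uy})\le\sum_y\tilde a_{uy}+\eta .$$
By (3), this becomes
$$\mathrm{Rep}(u)-\mathrm{Att}(u)\le\mu_u+\sum_y\tilde b_{uy}q_{uy}+\eta.\tag{7}$$

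*Step 2: the attractive pairs.* For $(u,v)\in\mathcal D$, we have
$$q_{uv}\le5\delta^2.\tag{8}$$
For $v=r$, this follows from $e^{-\rho_u}\le\delta$. For $v\ne r$, we also use $u\in\mathcal N(v)$, which gives $e^{\rho_v-\rho_{uv}}\le\delta$.

The pair $(u,r)$ is unsaturated. By (4) and Lemma A.1,
$$\sum_{v\in A(u)\setminus\{r\}}a_{uv}q_{vu}\le5Y_ue^{\rho_u}\sum_{v\in A(u)\setminus\{r\}}e^{-\rho_v}\le10\delta a_{ur}.$$
Together with (8), this yields
$$\sum_{u\in V}\sum_y\tilde a_{uy}q_{uy}\le(5\delta^2+10\delta)F.\tag{9}$$

*Step 3: the second-order condition.* Apply (6) with $U=\{u\}$, for which $\Lambda=c_u^2q_{uy}$. For $y\in V\setminus\{u\}$, the node $u$ is either an ancestor or a negative example of $y$, but not both. Hence $\chi_{yv}\le0$ for all $v\in A(y)$.

For the remaining terms, Lemma A.2(a) and (8) give $|D\log Z_u|\le c_u$ and $|D\rho_{uv}|\le\sqrt{10}\,\delta c_u$. Thus $\omega_v\chi_{uv}\le7\delta c_u^2a_{uv}$.

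For $0\le q\le3$ we have $(d-5)q+q^2\ge(d-2)q^2/3$. Combining (5), (6) and Lemma A.2(b, c), and dividing by $c_u^2$, we obtain
$$\frac{d-2}3\sum_y\tilde b_{uy}q_{uy}^2\le(d+1)\sum_y\tilde a_{uy}q_{uy}+7\delta\sum_va_{uv}+2d\eta .$$
Summing over $u$ and using (9) and $d\ge5$ gives
$$\sum_{u,y}\tilde b_{uy}q_{uy}^2\le6(5\delta^2+10\delta)F+7\delta F+10N\eta\le68\delta F+10N\eta .$$
Finally, $\sum_{u,y}\tilde b_{uy}\le2F$ and $q\le q^2/(12\sqrt\delta)+3\sqrt\delta$. Therefore
$$\sum_{u,y}\tilde b_{uy}q_{uy}\le12\sqrt\delta F+\frac{5N\eta}{6\sqrt\delta}.$$
Summing (7), whose right-hand side is nonnegative, proves the lemma. ∎

**Lemma A.4 (Moving one subtree).** *Let $d\ge5$, and consider an $\eta$-stationary point satisfying (R). Let $z\in V$, and suppose that all pairs in $T_z\times A(z)$ are unsaturated. Then*
$$\mathrm{Rep}(z)\le25\sum_{u\in T_z}\sum_{v\in A(z)}a_{uv}+10\eta\sum_{u\in T_z}P_u^2 .$$

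*Proof.* In this proof, sums over $v$ run over $A(z)$. Let
$$p=\sum_v\omega_vx^v,\qquad\lambda=\sqrt{\langle p,p\rangle}\ge1,\qquad\xi=p/\lambda,\qquad U=T_z .$$
This choice of $\xi$ gives
$$\sum_v\omega_vc_v=\lambda,\qquad\sum_v\omega_v\bar x^v=0,\qquad\sum_v\omega_v\cosh\rho_{uv}=\lambda c_u.\tag{10}$$
The pairs of $\mathcal D$ with exactly one end in $U$ are those in $U\times A(z)$. All other pairs of $\mathcal D$ contribute zero to the first sum in (6) and have $\chi_{uv}\le0$. By Lemma A.1, $e^\rho/\sinh\rho\le2.01$ for every distance $\rho$ between distinct nodes. Fix $u\in U$.

*Attractive terms.* Lemma A.2(b), (4) and (10) give
$$\sum_va_{uv}e^{-\rho_{uv}}\Delta e^{\rho_{uv}}\le2.01(d+1)Y_u\lambda c_u.\tag{11}$$

*Mixed terms.* Write $t=t_{uv}$, $\mathbf a=D\rho_{uv}$ and $\mathbf z=D\log Z_u$. We claim that
$$\chi_{uv}\le2t\,\mathbf a\cdot\mathbf z+2t|\mathbf a|^2=2\,De^{\rho_{uv}}\cdot DZ_u+2t|\mathbf a|^2.\tag{12}$$
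This is clear for $\phi(t)=t$. For the logarithm, put $\sigma=t/(1+t)$, so that $\sigma=t-\sigma t$. Then
$$\chi_{uv}=2\sigma\,\mathbf a\cdot\mathbf z-\sigma^2|\mathbf a+\mathbf z|^2=2t\,\mathbf a\cdot\mathbf z+t(t+2\sigma)|\mathbf a|^2-|\sigma(\mathbf a+\mathbf z)+t\mathbf a|^2 .$$
Since $t\le1$, we have $t+2\sigma\le2$, and (12) follows.

By Lemma A.2(a) and (10),
$$\sum_v2\omega_vt_{uv}|D\rho_{uv}|^2\le8.04\,Z_u\lambda c_u .$$
Next, the identity $e^\rho=2\cosh\rho-e^{-\rho}$ and (10) give
$$\sum_v\omega_vDe^{\rho_{uv}}=2\lambda\bar x^u+\sum_v\omega_ve^{-\rho_{uv}}D\rho_{uv}.$$
The last sum has norm at most $\delta\sum_v\omega_vc_v=\delta\lambda$. Lemma A.2(a) also shows that $|\bar x^u\cdot DZ_u|$ and $|DZ_u|$ are both at most $c_uZ_u$. Substituting these bounds into (12), we get
$$\sum_v\omega_v\chi_{uv}\le\big(2(2+\delta)+8.04\big)Z_u\lambda c_u\le12.06\,Y_u\lambda c_u.\tag{13}$$
By (10), Lemma A.1 and (4), $Y_u\lambda c_u\le(1+\delta^2)\sum_va_{uv}$. Thus (11) and (13) together contribute at most $2.02(d+7)\sum_va_{uv}$.

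*Repulsive terms.* By Lemma A.2(c) and $\Lambda\ge1/2$, a negative pair $(y,w)$ with exactly one end in $U$ contributes at most $-\frac{d-3}2b_{yw}$ to (6). The other negative pairs contribute zero. Every $y$ with $z\in\mathcal N(y)$ lies outside $U$. The total is therefore at most $-\frac{d-3}2\mathrm{Rep}(z)$.

Now (5) and (6) give
$$\frac{d-3}2\,\mathrm{Rep}(z)\le2.02(d+7)\sum_{u\in U}\sum_va_{uv}+2d\eta\sum_{u\in U}c_u^2 .$$
For $d\ge5$, we have $4.04(d+7)/(d-3)\le25$ and $4d/(d-3)\le10$. Also $c_u\le P_u$ by (10). This proves the lemma. ∎

**Lemma A.5 (Induction on the depth).** *Let $d\ge5$, and consider an $\eta$-stationary point satisfying (R). Put*
$$E=2\mu+12\sqrt\delta F+N\eta\big(\delta^{-1/2}+10h\max_uP_u^2\big).$$
*If $\phi$ is the logarithm, assume that $KE/52\le1/2$. Then $F\le KE/52$.*

*Proof.* Let $F_k$ be the sum of $\mathrm{Att}(v)$ over the nodes of depth at most $k$, including the root. Then $F_{h-1}=F$ and $26^{h-1}=K/52$. It suffices to prove that $F_k\le26^kE$ for $0\le k\le h-1$.

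By (3),
$$F_k=\mu+\sum_{1\le\operatorname{depth}(z)\le k}\mathrm{Rep}(z)+\sum_{\operatorname{depth}(u)>k}\big(\mathrm{Rep}(u)-\mathrm{Att}(u)\big).\tag{14}$$
For $k=0$, Lemma A.3 gives $F_0\le E$.

Let $k\ge1$, and assume the claim for smaller indices. Every $(u,v)\in\mathcal D$ with $\operatorname{depth}(v)<k$ is unsaturated, because in the logarithmic case
$$\frac{t_{uv}}{1+t_{uv}}\le a_{uv}\le F_{k-1}\le\frac12 .$$
Lemma A.4 therefore applies to every $z$ of depth $j$ with $1\le j\le k$. The subtrees rooted at depth $j$ are disjoint, so
$$\sum_{\operatorname{depth}(z)=j}\mathrm{Rep}(z)\le25F_{j-1}+10N\eta\max_uP_u^2 .$$
Inserting this and Lemma A.3 into (14) gives $F_k\le E+25\sum_{j<k}F_j\le26^kE$. ∎

**Lemma A.6.** *Let $d\ge2$ and use (2). Assume that $0<\gamma\le1/(2KN)$ for the logarithm, or that $0<\gamma\le\omega^{-2}$ for $\phi(t)=t$. Put $\Omega=\{f\le B\}$.*

*(a) The set $\Omega$ is compact, (R) holds on $\Omega$ with $\delta=(KB)^{-2}$, and $f(x_1)\le B-2$.*

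*(b) On $\Omega$, $\|\operatorname{grad}f\|\le4B$. There is an absolute constant $c_*\ge64$ such that the first three derivatives of $f$ along any unit-speed geodesic of length $1/4$ starting in $\Omega$ are bounded in absolute value by $L=c_*B$.*

*Proof.* (a) Compactness follows from $P_u\ge e^{\rho_u}$. On $\Omega$ we have $\phi(t_{ur})\le B/\omega\le1$, so $t_{ur}\le2B/\omega=(KB)^{-2}$.

At $x_1$, distinct $u,w\in V$ satisfy
$$e^{\rho_{uw}}\ge\cosh\rho_{uw}\ge2\vartheta\sinh^2(\log\omega)\ge\vartheta\omega^2/3 .$$
Moreover, $\omega_ve^{\rho_{uv}}\le\omega^2$ for $(u,v)\in\mathcal D$. Hence $\omega_vt_{uv}\le3N/\vartheta$, and the first sum in (1) is at most $3B/4$.

We also have $P_u\le h\omega^2$, $B\ge16$ and $K\ge52$. The penalty is at most $(5\log K+7\log B)/(2K)$ for the logarithm, and at most $hN$ for $\phi(t)=t$. Both bounds are at most $B/8$. Thus $f(x_1)\le7B/8\le B-2$.

(b) Along such a geodesic, $|\rho_{uy}'|\le2$. By Lemma A.1, all distances stay above one. Also $|f'|\le4f$, which gives the gradient bound and $f\le eB$ along the geodesic.

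Each component of the geodesic has the form $e^{ks}n_++e^{-ks}n_-$, with $0\le k\le1$ and future-pointing null vectors $n_\pm$. Hence $\cosh\rho_{uy}$ is a nonnegative combination of exponentials with rates in $[-2,2]$. The first three derivatives of $\log\cosh\rho_{uy}$, and therefore those of $\rho_{uy}$, are bounded by absolute constants.

It follows that the first three derivatives of $t_{uv}$ and $P_u$ are bounded by absolute multiples of $t_{uv}$ and $P_u$. Since $|t^j\phi^{(j)}(t)|\le2\phi(t)$ for $j=1,2,3$, the first three derivatives of $f$ are bounded by an absolute multiple of $f\le eB$. ∎

## Appendix B: Proof of Theorem 3.1

In case (i), set $B=2hN$. Then $F\le hN+\gamma N\le B$, and the margin gives $t_{ur}\le(KB)^{-2}$. In case (ii), $F\le f\le B$, and $\log(1+t_{ur})\le B/\omega$ gives the same bound on $t_{ur}$.

In both cases (R) holds with $\delta=(KB)^{-2}<10^{-3}$. By Lemma A.1, $f$ is smooth near $x$, so $x$ is $0$-stationary. Since $\mu\le N\gamma=\varepsilon/K$, the quantity in Lemma A.5 satisfies
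$$\frac{KE}{52}\le\frac{\varepsilon}{26}+\frac{3F}{13B}\le\frac14 .$$
That lemma and $B\ge1$ now give $F\le\varepsilon/26+3F/13$, that is, $F\le\varepsilon/20$.

Consequently, $t_{uv}/(1+t_{uv})\le a_{uv}\le1/2$ for every $(u,v)\in\mathcal D$. Hence $\log(1+t_{uv})\le t_{uv}\le2a_{uv}$, and $\mathcal L(x)\le2F\le\varepsilon$. ∎

## Appendix C: Proofs of Theorems 3.2 and 3.3

We use two published results.

- **Łojasiewicz inequality** (see [14]). If $f$ is real analytic near $x_*$, there are $c>0$ and $\theta\in[1/2,1)$ such that $|f(x)-f(x_*)|^\theta\le c\|\operatorname{grad}f(x)\|$ near $x_*$.
- **Avoidance of unstable fixed points** [15, Theorem 2]. Let $\Phi$ be a $C^1$ self-map of a manifold with everywhere invertible differential. The points whose orbits converge to a fixed point at which $\mathrm d\Phi$ has an eigenvalue of modulus above one form a null set.

*Proof of Theorem 3.2.*

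*Step 1: descent.* The rates $\alpha_n^u$ are nonincreasing in $n$ and at most $1/L$. Put $W_1=f(x_1)\le B-2$, and suppose that $W_n\le B$. Then $x_n\in\Omega$ and
$$\sum_u(\alpha_n^u)^2\|\tau_{n-1}^u\|^2\le4B/L\le1/16,\qquad\|g_n\|/L\le1/16 .$$
Step 3 of the algorithm therefore moves $x_n$ by at most $1/4$. By Lemma A.6, before any perturbation,
$$f(x_{n+1})\le f(x_n)-\sum_u\alpha_n^u\Big((g_n^u,m_n^u)-\tfrac12\|m_n^u\|^2\Big).$$
The definition of $m_n$ gives
$$(g_n^u,m_n^u)\ge\|m_n^u\|^2+\frac{\beta_1}{2(1-\beta_1)}\big(\|m_n^u\|^2-\|\tau_{n-1}^u\|^2\big).$$
Parallel transport preserves norms, so
$$W_{n+1}\le W_n-\frac14\sum_u\alpha_n^u\big(\|m_n^u\|^2+\|\tau_{n-1}^u\|^2\big)+2^{-n},\tag{15}$$
where the last term is needed only when there is a perturbation. By induction, $W_n\le B-1$ for all $n$.

Since $\|g_n\|\le4B$, the rates are bounded away from zero. Thus (15) shows that $s_n:=\|m_n\|+\|\tau_{n-1}\|\to0$. Hence $\|g_n\|\le s_n/(1-\beta_1)\to0$ and $\nu_n^u\to0$. Because $\hat\nu_n^u\ge\hat\nu_0>0$, the rates are eventually constant and the perturbations stop.

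*Step 2: convergence.* From then on, $W_n$ decreases to a limit $W_*$, and $W_n-W_{n+1}\ge c_1s_n^2$ for some $c_1>0$. The function $f$ equals $W_*$ on the compact set of accumulation points of $(x_n)$. Cover this set by finitely many Łojasiewicz neighborhoods. We obtain $c_2>0$ and $\theta\in[1/2,1)$ with $(W_n-W_*)^\theta\le c_2s_n$ for large $n$.

If $W_n=W_*$, the iterates have stopped moving. Otherwise, concavity gives
$$(W_n-W_*)^{1-\theta}-(W_{n+1}-W_*)^{1-\theta}\ge(1-\theta)\frac{c_1}{c_2}s_n .$$
Thus $\sum s_n<\infty$, and $(x_n,\tau_{n-1})$ converges to $(x_*,0)$ for a critical point $x_*\in\Omega$.

*Step 3: the limit is not a strict saddle.* Modify $f$ outside a neighborhood of $\Omega$ so that it is smooth on $M$. Fix the rates, and regard them as a positive block-diagonal operator $Q$. An unperturbed iteration is then a map $\Phi_Q$ of $TM$. It consists of
$$(x,\tau)\mapsto\big(x,\ \beta_1\tau+(1-\beta_1)\operatorname{grad}f(x)\big),$$
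followed by a fixed-time geodesic flow in each factor. Both maps are diffeomorphisms.

Let $H=\operatorname{Hess}f(x_*)$. The differential of $\Phi_Q$ at $(x_*,0)$ sends $(\zeta,\tau)$ to $(\zeta-Qm,m)$, where $m=\beta_1\tau+(1-\beta_1)H\zeta$. Suppose that $H$ has a negative eigenvalue. Since $QH$ is similar to $Q^{1/2}HQ^{1/2}$, there are $\kappa<0$ and $\zeta\ne0$ with $QH\zeta=\kappa\zeta$. The equation
$$(1-\ell)(1-\beta_1/\ell)=(1-\beta_1)\kappa$$
has a root $\ell>1$. This root is an eigenvalue of the differential, with eigenvector $(\zeta,(\ell^{-1}-1)Q^{-1}\zeta)$. Hence, for each $Q$, the states whose orbits converge to such a point $(x_*,0)$ form a null set.

Fix $k$, and condition on the history just before a perturbation at iteration $k$. This history determines the current $Q$, and the perturbed state has a density. So the event that this perturbation is the last one and $H$ has a negative eigenvalue has probability zero. A union over $k$ shows that $x_*$ is almost surely second-order stationary.

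Theorem 3.1(ii) gives $\mathcal L(x_*)\le\varepsilon<\log2$, and continuity gives the final assertion. ∎

*Proof of Theorem 3.3.* By Lemma A.6 and Taylor's theorem, steps 1 and 2 each lower $f$ by at least $\eta^3/(3L^2)$. Step 3 also lowers $f$. Hence $f\le B$ throughout.

Step 3 is taken only at an $\eta$-stationary point. At such a point, put $P=\max_uP_u$ and $\delta=(KB)^{-2}$. We have $\gamma P\le\mu\le B$ and $P\ge\omega\ge\delta^{-1/2}$, so
$$N\eta(\delta^{-1/2}+10hP^2)\le11hN\eta P^2=\gamma^2P^2/B\le\mu .$$
For $\phi(t)=t$ we have $F=f$. Lemma A.5 gives $f\le3K\mu/52+3f/13$, and hence $f\le K\mu/2$. Halving $\gamma$ therefore lowers $f$ by $\mu/2\ge f/K$.

It follows that the algorithm stops after at most $J=\lceil K\log(B/\varepsilon)\rceil$ halvings. Throughout the run, $\eta\ge\eta_0:=\omega^{-4}4^{-J}/(11hNB)$. The number of iterations is at most
$$J+3BL^2\eta_0^{-3}=(B/\varepsilon)^{O(K)} .$$
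At termination, $\mathcal L\le f\le\varepsilon$. ∎

## Appendix D: Proof of Proposition 3.1

(a) Label the leaves $0,1,2$. On the slice $x^0=o$, the inequality $\rho_{12}\le\rho_1+\rho_2$ gives
$$f\ge\log(1+e^{-\rho_1}+e^{-\rho_2})+\sum_{i=1}^2\Big(\log(2+e^{-\rho_i})+\gamma\log(1+e^{\rho_i})\Big)+\gamma\log2 .$$
Equality holds when $x^1$ and $x^2$ lie on opposite rays from $o$. The right-hand side is convex, symmetric and coercive on $\mathbb R^2$, and it decreases along the diagonal at the origin. It is therefore minimized at some $\rho_1=\rho_2>0$. Let $x_*$ be a corresponding configuration on opposite rays. It minimizes $f$ on the slice.

Near $x_*$, write $f(x)=\Psi(x,\rho_0)$, where $\Psi$ is the smooth function obtained by treating $\rho_0$ as an independent variable. At $(x_*,0)$ we have $\partial\Psi/\partial\rho_0>0$. The gradient of $\Psi$ in $x^0$ vanishes there, because the contributions of $\rho_{01}$ and $\rho_{02}$ are opposite. Hence, near $x_*$, moving $x^0$ radially back to $o$ lowers $f$. Thus $x_*$ is a local minimizer. Since $t_{1r},t_{2r}\ge1$ at $x_*$, its loss is at least $2\log2$.

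(b) Let $a,b$ be the children of the root, with leaves $u_1,u_2$ and $w_1,w_2$, respectively. Choose the initial leaf directions in the cyclic order $u_1,w_1,u_2,w_2$. By (R), no point of $\Omega$ has a leaf at $o$ or two leaves on one ray from $o$. The cyclic order is therefore constant on the component of $\Omega$ containing $x_1$.

Suppose that this component contains a perfect reconstruction $x$. Let $H_a$ be the open half-plane of points closer to $x^a$ than to $x^b$. After exchanging $a$ and $b$ if necessary, we may assume that $o\notin H_a$. The segment $I=[x^{u_1},x^{u_2}]$ lies in $H_a$, so it misses $o$. By the cyclic order, some $y\in I$ lies on the ray from $o$ through one of the points $x^{w_j}$.

The complement of $H_a$ is convex and contains both $o$ and $x^{w_j}$. Hence $y$ lies beyond $x^{w_j}$ and is closer to $x^{w_j}$ than to $o$. On the other hand, both endpoints of $I$ are closer to $o$ than to $x^{w_j}$. By convexity of half-planes, so is $y$. This is a contradiction.

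Thus $\mathcal L\ge\log2$ on the component. The component is compact and contains a point with $f<B$, so a minimizer of $f$ on it is a local minimizer on $M$. ∎
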